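# Safe Storage of Selected Patterns in Hebbian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hebbian network of $K$ neurons is shown $L$ independent, uniformly random patterns and may decline to store any of them. Its storage rule is safe if, at every moment, all the stored patterns are equilibrium points. For $L=\exp(K^a)$, with $0<a<1$ fixed and $K\to\infty$, the largest number of patterns that a safe rule can store with probability tending to one is shown to be
$$(1+o(1))\,\frac{K}{2\log (K/\log L)}.$$
This number cannot be exceeded even if all the patterns are inspected in advance. It is attained by a randomized rule that consults only the synaptic parameters and the pattern being presented, and that keeps a fixed fraction of errors correctable throughout. The rule is not claimed to be computationally efficient.

## 1 Introduction

An associative memory is usually exposed to far more patterns than it can hold. In the model of Hopfield [1], patterns $x^1,\dots,x^M\in\{\pm1\}^K$ are recorded in the Hebbian matrix
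$$T=\sum_{\mu=1}^M x^\mu (x^\mu)^T. \tag{1}$$
They are retrieved by updating one neuron at a time, each neuron being visited repeatedly, according to
$$x_k\leftarrow\begin{cases}+1&\text{if }(Tx)_k\ge0,\\-1&\text{if }(Tx)_k<0.\end{cases} \tag{2}$$
Every new pattern adds crosstalk to the earlier ones and may destroy their stability.

The capacity for indiscriminately stored random patterns is well understood. McEliece, Posner, Rodemich and Venkatesh [2] found it to be $K/(4\log K)$ if all the patterns are to be recovered exactly, and $K/(2\log K)$ if most of them are. Bovier [3] proved sharp upper bounds on perfect retrieval. Komlós and Paturi [4] established the correction of a fixed fraction of arbitrary errors at loads of order $K/\log K$. A capacity linear in $K$ is obtained when residual errors are tolerated (Newman [5]; see Stojnic [6] for recent work), or when (1) is replaced by freely chosen synapses (Gardner [7]).

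A different approach was proposed by Baram [8] for the subnetworks of his nested networks. He called a storage rule *safe* if it guarantees that the stored patterns are equilibrium points. Since only two arbitrary patterns can be stored safely for $K\ge4$, he let the network discriminate among the patterns presented to it, using only its state and its synaptic parameters. His safe rule accepts a pattern when it is orthogonal to those already stored. He observed that in a large network this rule rejects nearly everything, and took this as a reason for keeping the subnetworks small.

This leaves open how much the *best* safe rule can store from a given number of presentations. The question does not seem to have been treated. The closest setting is the online thinning of Dwivedi, Feldheim, Gurel-Gurevich and Ramdas [9], in which random points are rejected in order to reduce geometric discrepancy.

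The present paper answers the question asymptotically for $\exp(K^a)$ presentations, $0<a<1$. The best rule multiplies the classical capacity $K/(4\log K)$ by $2/(1-a)$, while the orthogonality rule stores only $O(K^a)$ patterns. Restricting the decision to the information present in the network costs nothing to leading order.

## 2 Discriminatory Storage Rules

Consider a fully connected network of $K$ neurons, which may be one subnetwork of a nested network, taken on its own. A stream of $L$ independent, uniformly distributed sign vectors is presented to it, starting from $T=0$. A *storage rule* either rejects a presented pattern $x$ or replaces $T$ by $T+xx^T$. The rule may be randomized. It is *safe* if, for every stream and after every presentation, each stored pattern is an equilibrium point of (2).

**Theorem.** *Fix $0<a<1$ and $\alpha>0$, let $L=\lceil\exp(K^a)\rceil$ and $M=\lfloor\alpha K/\log K\rfloor$, and let $K\to\infty$.*

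*(i) Suppose that $\alpha>1/(2(1-a))$. With probability tending to one, no $M$ of the presented patterns are all equilibrium points of their Hebbian matrix. Hence no safe rule reaches $M$ stored patterns, even if it knows the whole stream.*

*(ii) Suppose that $\alpha<1/(2(1-a))$. There is a safe randomized rule, whose acceptance probability depends only on $T$ and the presented pattern, that stores $M$ patterns with probability tending to one. Moreover, for some $\rho=\rho(a,\alpha)>0$, each stored pattern at all times attracts every probe within Hamming distance $\rho K$, in any order of updating.*

*Both statements also hold if the diagonal of $T$ is omitted in (2).*

Logarithms are natural. The vector norms are $|v|$ (Euclidean), $|v|_1$ and $|v|_\infty$, and the matrix norms are $\|\cdot\|$ (operator) and $\|\cdot\|_F$ (Frobenius). The positive constants $c,C$ may depend on the fixed parameters, and $K$ is assumed large. Besides the inequalities of Hoeffding, Bernstein and Khintchine, the following known facts will be used.

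**(P1)** (Talagrand [10].) If $f$ is convex and $\lambda$-Lipschitz and $x$ is a uniform sign vector, then $f(x)$ differs from its median by at least $\theta$ with probability at most $4\exp(-\theta^2/16\lambda^2)$. In particular, for $f\ge0$ the median and the root mean square differ by $O(\lambda)$.

**(P2)** (Gaussian concentration [11].) Let $g$ be a standard Gaussian vector and let $f$ be $\lambda$-Lipschitz on a set $\Omega$. Then $f$ has a $\lambda$-Lipschitz extension to the whole space, which differs from its median by more than $\theta$ with probability at most $2\exp(-\theta^2/2\lambda^2)$. If $\Omega=-\Omega$ and $f$ is odd, the extension can be taken odd, and its median is then zero.

**(P3)** (Kolmogorov's lower bound, [11, Lemma 8.1].) For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. If the $x_l$ are independent signs, $\sigma^2=\sum d_l^2$, $\theta\ge\sigma/c_\varepsilon$ and $\theta\max|d_l|\le c_\varepsilon\sigma^2$, then
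$$P\Big(\sum d_lx_l>\theta\Big)\ge\exp\big(-(1+\varepsilon)\theta^2/2\sigma^2\big).$$

**(P4)** ([12], [13].) Let an $M\times K$ matrix, $M=o(K)$, have independent centered entries bounded by 2. Each of the following holds except with probability smaller than any power of $1/K$.

- Its norm is at most an absolute constant times $\sqrt K$.
- If the entries are signs, all its singular values are $(1+o(1))\sqrt K$.
- If the variances in each row and each column sum to at most $\sigma^2$, where $\sigma\ge\log K$, its norm is at most $\sigma\log K$.

## 3 Storage Capacity

Put $b=1-1/(2\alpha)$, so that
$$\exp(-K/2M)=K^{b-1+o(1)}. \tag{3}$$
A typical pattern then has about $K^b$ neurons at which the crosstalk exceeds the signal. The choice of one pattern out of $L$ supplies about $K^a$ bits. Parts (i) and (ii) correspond to $b>a$ and $b<a$. Part (i) is proved in Section 3.1, and part (ii), with fresh notation, in Sections 3.2–3.4.

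### 3.1 A Limit on All Safe Rules

Suppose that $b>a$. Choose $a<b'<b''<b$ and put
$$s=K^{b'},\qquad r=\lfloor s/\log^3K\rfloor.$$
Choose $\varepsilon>0$, and then a sufficiently small $\delta\le\varepsilon/2$, so that
$$\frac{(1+\varepsilon)(1+4\varepsilon)^2}{1-11\delta}\,(1-b)<1-b''. \tag{4}$$
Let $X$ be an $M\times K$ matrix of independent signs, with rows $x^\mu$, and let $T=X^TX$. With or without the diagonal, an equilibrium point satisfies $x_k(Tx)_k\ge0$ for all $k$. It will be shown that
$$P\big(x^\mu_k(Tx^\mu)_k\ge0\text{ for all }\mu,k\big)\le6e^{-rK}. \tag{5}$$
There are at most $L^M=\exp(o(rK))$ selections of $M$ presentations, so (5) implies part (i).

*Removal of the large singular values.* On an event as rare as that in (5), $X$ may have some abnormally large singular values. The square root of the sum of the squares of its $r$ largest singular values is a convex 1-Lipschitz function of $X$, with median $O(\sqrt{rK})$ by (P4). By (P1), this sum of squares is at most $C_0rK$, for an absolute constant $C_0$, except with probability $4e^{-rK}$. The remaining singular values are then at most $\sqrt{C_0K}$. If $Z_0$ is the truncation of the singular value decomposition of $X$ to rank $r$, we have
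$$XT=X(X-Z_0)^T(X-Z_0)+XZ_0^TZ_0 .$$

Both $Z_0$ and $XZ_0^TZ_0$ have rank at most $r$ and Frobenius norm at most $K^3$. Write each as the product of an $M\times r$ and an $r\times K$ matrix with entries bounded by $K^3$, and round these entries to multiples of $K^{-10}$. This gives approximations $Z$ and $H$, with Frobenius error at most $K^{-2}$, taken from a fixed set of $\exp(CrK\log K)$ matrices. With $Y=X-Z$ and $C_1=2C_0$,
$$\|Z\|_F^2\le C_1rK,\qquad \|Y\|^2\le C_1K,\qquad |(XT-XY^TY-H)_{\mu k}|\le1 . \tag{6}$$

Call two distinct neurons *correlated* if $|T_{kl}|>\delta M$. The probability that there are $n=\lceil r\log^2K\rceil$ disjoint correlated pairs is at most $(2K^2e^{-\delta^2M/2})^n\le e^{-rK}$. Outside this event, let $J$ consist of the neurons in a maximal family of disjoint correlated pairs, together with those whose column of $Z$ has norm above $\delta\sqrt M$. Then
$$|J|\le Cr\log^2K,\qquad |Ze_k|\le\delta\sqrt M\ \text{ and }\ |T_{kl}|\le\delta M\quad\text{for distinct }k,l\notin J. \tag{7}$$

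There are $\exp(O(rK\log K))=\exp(o(sM))$ possible triples $(Z,H,J)$. It therefore suffices to show, for each *fixed* triple, that (6), (7) and the event in (5) hold together with probability at most $e^{-csM}$.

*Earlier and later patterns.* Call $\mu$ a *test row* if $\mu>(1-\delta)M$ and the $\mu$'th row of $Z$ has squared norm at most $r\log^2K$. By (6), there are at least $\delta M/2$ test rows.

Fix one of them, and let $x,y,z,h$ be the $\mu$'th rows of $X,Y,Z,H$. Let $J_\mu$ be $J$ together with the neurons at which $|z_k|>\delta$, so that $|J_\mu|=o(K)$. Put
$$U=\sum_{\nu<\mu}y^\nu(y^\nu)^T,\qquad V=\sum_{\nu>\mu}y^\nu(y^\nu)^T .$$
For distinct $k,l\notin J_\mu$, (6), (7) and the Cauchy–Schwarz inequality give
$$\|U\|\le C_1K,\qquad(1-4\delta)M\le U_{kk}\le2M,\qquad|U_{kl}|\le5\delta M, \tag{8}$$
$$\|V\|\le C_1K,\qquad V_{kk}\le4\delta M. \tag{9}$$

We have $Y^TYx=Ux+Vx+(x^Ty)y$, and $|(x^Ty)y_k|\le(1+\varepsilon)K-1$ for $k\notin J_\mu$. For these $k$, define
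$$\varphi_k=\big(-x_k(Ux+h)_k-(1+2\varepsilon)K\big)_+,\qquad\psi_k=\big(|(Vx)_k|-\varepsilon K\big)_+ .$$
By (6), $x_k(Tx)_k\ge0$ implies $\varphi_k\le\psi_k$. On the event in (5), every test row therefore satisfies
$$|\varphi|\le K\sqrt s\qquad\text{or}\qquad|\psi|\ge K\sqrt s . \tag{10}$$

*The second alternative.* Condition on the later rows and suppose that (9) holds. For $k\notin J_\mu$, the $k$'th row of $V$ has squared norm at most $\|V\|V_{kk}\le4C_1\delta MK$. For small $\delta$, Hoeffding's inequality gives $P(\psi_k>0)\le K^{-2}$, so $|\psi|$ has median zero. It is a convex, $C_1K$-Lipschitz function of $x$. By (P1), the second alternative has conditional probability at most $4e^{-cs}$.

*The first alternative.* Condition on the earlier rows and suppose that (8) holds. Each row of $U$ outside $J_\mu$ has squared norm at most $2C_1MK$.

The principal submatrix of $U$ outside $J_\mu$ has rank at most $M$ and trace at least $(1-4\delta-o(1))MK$. As in Welch's bound [14], its squared Frobenius norm is at least the squared trace divided by $M$. The diagonal contributes $o(MK^2)$, so the squares of the off-diagonal entries sum to at least $(1-9\delta)MK^2$. Consequently, in at least $\delta K/(2C_1)$ rows of the submatrix, they sum to at least $(1-10\delta)MK$.

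For a random set $I$ of $\lfloor K/\log K\rfloor$ of these rows, the expectation of $\sum_{k\ne l\in I}U_{kl}^2$ is $o(|I|MK)$. We can therefore choose $I$, depending only on $U$, so that 99% of its members satisfy
$$\sum_{l\notin I\cup J_\mu}U_{kl}^2\ge(1-11\delta)MK. \tag{11}$$

Write $x=x'+x''$, where $x'$ is the part supported on $I\cup J_\mu$. Since $E|(Ux')_I|^2\le2C_1MK|I|=o(K^2|I|)$, (P1) gives $|(Ux')_I|\le\varepsilon K\sqrt{|I|}/10$, except with probability $4e^{-c|I|}$. In that case $|(Ux')_k|\le\varepsilon K$ for 99% of $I$. Also, $x_kh_k\le0$ for at least a third of $I$, except with probability $e^{-c|I|}$.

Fix an $x'$ outside these exceptions. At least $|I|/4$ neurons have both properties and satisfy (11). For each of them, $\varphi_k\ge\varepsilon K$ whenever $-x_k(Ux'')_k>(1+4\varepsilon)K$. For small $\delta$, (8) and (11) make (P3) applicable to this event. By (3) and (4), its probability is at least $K^{b''-1}$. Hence
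$$E\big(|\varphi_I|^2\,\big|\,x'\big)\ge\tfrac14\varepsilon^2K^2\,|I|\,K^{b''-1},$$
which is of larger order than $K^2s$. With $x'$ fixed, $|\varphi_I|$ is a convex, $C_1K$-Lipschitz function of $x''$. By (P1), its median exceeds $2K\sqrt s$, and the first alternative has conditional probability at most $Ce^{-cs}$.

*Combining the rows.* One of the two alternatives in (10) must hold for at least $\delta M/4$ test rows. For the first alternative, taken together with (8), expose the rows in increasing order. For the second, taken together with (9), expose them in decreasing order. In either case the conditional bounds multiply. The total probability is at most
$$2\cdot2^M(Ce^{-cs})^{\delta M/4}\le e^{-c'sM}.$$
This proves (5) and part (i).

### 3.2 Cancellation of Large Crosstalk

Now suppose that $b<a$. Since a rule can be stopped early, we may increase $\alpha$ and assume that $b>0$. We first construct a joint distribution of $M$ patterns that remain stable throughout their storage. It is a slight perturbation of independent patterns, which cancels the crosstalk wherever it would become dangerous. Section 3.4 shows that such patterns can be selected from the stream.

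Choose $b<b'<a$, and $0<\varepsilon<1/8$ with $(1-8\varepsilon)^2(1-b)>1-b'$. Put
$$s=K^{b'},\qquad\kappa=(s/K)^{1/4},\qquad\eta=K^{-\beta}.$$
Write $u\prec v$ if $|u|\le\eta^{-n}v$ for an absolute constant $n$. This notation absorbs constants and powers of $\log K$. Only finitely many exponents $n$ occur, and $\beta>0$ is fixed so small that, for all of them,
$$\eta^{-n}\kappa\to0,\qquad\eta^{-n}s=o(K^a). \tag{12}$$
"With high probability" will mean with probability $1-O(K^{-10})$, simultaneously for all indices. There are $O(K^3)$ choices of indices, so a failure probability $O(K^{-20})$ for each choice suffices.

*The construction.* Divide $\{1,\dots,M\}$ into $R$ consecutive blocks $I_1,\dots,I_R$ of nearly equal size, where $R$ is a large constant. A *segment* is an initial part of a block, possibly all of it. For a set $I$ of rows, let $D_I$ be the coordinate projection onto $I$. For any $M\times K$ matrix $X$, let $G(X)$ be $XX^T$ with its diagonal set to zero, and let
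$$\Gamma^I(X)=G(X)D_IX .$$
If $X$ is a sign matrix, $T_t$ is the Hebbian matrix of its first $t$ rows and $\mu\le t$, then
$$(T_tx^\mu)_k=KX_{\mu k}+\sum_I\Gamma^I(X)_{\mu k}, \tag{13}$$
where the sum is over the segments that make up $\{1,\dots,t\}$.

Let $g$ be an $M\times K$ standard Gaussian matrix, and let $[\,\cdot\,]$ denote truncation to $[-1,1]$. Put
$$Y_{\mu k}=(1-\eta)\,[g_{\mu k}/\eta].$$
These variables are independent and symmetric, with variance at least $1-3\eta$. They are close to signs, but are $\eta^{-1}$-Lipschitz functions of $g$.

Write $G=G(Y)$ and $\Gamma^j=\Gamma^{I_j}(Y)$. Let $\chi$ equal 0 below $1-6\varepsilon$, equal 1 above $1-5\varepsilon$, and be linear in between. Define
$$A_{\mu k}=\frac1K\max_j\Big|\sum_{i\le j}\Gamma^i_{\mu k}\Big|,\qquad W^j_{\mu k}=\chi(A_{\mu k})\,[\Gamma^j_{\mu k}/K],$$
$$B=-\sum_{j=1}^R\frac{D_{I_j}GW^j}{|I_j|},\qquad Z=Y+B. \tag{14}$$
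The matrices $W^j$ vanish outside the *dangerous set* $\mathcal D=\{(\mu,k):A_{\mu k}>1-7\varepsilon\}$. Under $g\mapsto-g$, the matrices $G$ and $A$ are unchanged, while $Y,W^j,B,Z$ change sign.

*Typical behavior.* With high probability, for all segments $I$, all $\mu\ne\nu$ and all $k\ne l$:

(a) $\|Y\|\le C\sqrt K$;

(b) $|G_{\mu\nu}|$ and $|(Y^TD_IY)_{kl}|$ are at most $\sqrt K\log K$, and $|(GD_IG)_{\mu\nu}|\le K^{3/2}\log K$;

(c) $\big|(GD_IG)_{\mu\mu}-K|I|\big|\le KM/\log K$ and $|\Gamma^I(Y)_{\mu k}|\le\varepsilon K$;

(d) every row and every column contains at most $\eta^{-4}s$ elements of $\mathcal D$.

Property (a) follows from (P4), and the first two bounds in (b) from Hoeffding's inequality. Given the other rows, $(GD_IG)_{\mu\nu}$ is a linear form in row $\mu$. By (P4) its coefficient vector has norm $O(K^{3/2})$, which gives the third bound. Given row $\mu$, the quantity $(GD_IG)_{\mu\mu}$ is a sum of independent subexponential variables of scale $O(K)$. With high probability their means are $(1-O(\eta))K$, and Bernstein's inequality gives the first part of (c).

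For the second part, let $I$ be any fixed set of rows. Removing the contribution of column $k$ from $G$ changes $\Gamma^I(Y)_{\mu k}$ by at most $M$. What remains is a linear form in column $k$, with coefficients independent of that column. As above, their squares sum to at most $K|I|+o(KM)$, except with probability $O(K^{-20})$. For fixed $\theta>0$, Hoeffding's inequality gives
$$P\big(|\Gamma^I(Y)_{\mu k}|>\theta K\big)\le2\exp\Big(-\frac{(\theta^2-o(1))K}{2|I|+o(M)}\Big)+O(K^{-20}). \tag{15}$$
For a segment and $\theta=\varepsilon$, this is $O(K^{-20})$ if $R$ is large, which completes (c).

For (d), note that (15) also gives $P(A_{\mu k}>1-8\varepsilon)\le s/K$. Fix a row or a column, and let $f$ be the Euclidean norm of the numbers $\chi(A_{\mu k}+2\varepsilon)$ along it. Then $Ef^2\le s$, and $f^2$ is at least the number of its dangerous entries. If primes denote the values at a second point $g'$, and (a) holds at both points, then
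$$\|G-G'\|_F\le C\eta^{-1}\sqrt K\,\|g-g'\|_F,\qquad\|\Gamma^j-\Gamma'^j\|_F\le C\eta^{-1}K\,\|g-g'\|_F. \tag{16}$$
So $f$ is $C\eta^{-1}$-Lipschitz on the set where (a) holds, and its extension has median at most $2\sqrt s$. Property (d) follows from (P2).

Let $\Omega$ be the set of $g$ satisfying (a)–(d). It is symmetric.

*The size of the perturbation.* Let $W$ be any of the $W^j$, and let $g,g'\in\Omega$. By (16), $\|W-W'\|_F\prec\|g-g'\|_F$. The difference is supported on $\mathcal D\cup\mathcal D'$. By (d) and the Cauchy–Schwarz inequality, for any vectors $u,v$,
$$u^T(W-W')v\prec\min\big\{|u||v|,\ \sqrt s\,|u|_\infty|v|,\ \sqrt s\,|u||v|_\infty\big\}\,\|g-g'\|_F. \tag{17}$$

To bound $\|W\|$, consider vectors $u,v$ of norm at most 1. Rounding their entries toward zero to multiples of $K^{-2}$ changes $u^TWv$ by $o(1)$. Split each vector into the entries larger than $\tau=(sK)^{-1/4}$ in magnitude, of which there are at most $\tau^{-2}$, and the remaining small entries.

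There are $\exp(O(\tau^{-2}\log K))$ possible pairs of large parts, and for each the bilinear form has Lipschitz constant $\prec1$. There are $\exp(O(K\log K))$ pairs involving a small part, and for each the Lipschitz constant is $\prec\sqrt s\,\tau=\kappa$. All these forms are odd. Since $\tau^{-1}=\kappa\sqrt K$, (P2) and a union bound show that, with high probability,
$$\|W^j\|\prec\kappa\sqrt K,\qquad\text{and hence}\qquad\|B\|\prec\kappa\sqrt K. \tag{18}$$
Add (18) to the definition of $\Omega$, which remains symmetric. On $\Omega$ we now also have $\|B-B'\|_F\prec\|g-g'\|_F$.

Call a vector-valued function of $g$ *regular* if, on $\Omega$, its norm is $\prec1$ and its Lipschitz constant is $\prec K^{-1/2}$. Call it *flat* if, in addition, its entries are $\prec K^{-1/2}$. A coordinate vector multiplied by a bounded number of the matrices $G/K$, $Y/\sqrt K$, $Z/\sqrt K$, their transposes and fixed coordinate projections is regular.

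Suppose that $u,v$ are regular and one of them is flat. By (17) and (18), $u^TWv$ has Lipschitz constant $\prec\sqrt{s/K}+\kappa\le2\kappa$ on $\Omega$. If it is odd, (P2) gives
$$u^TWv\prec\kappa\quad\text{with high probability.} \tag{19}$$

A better bound holds for $u=Ge_\mu/K$, which is flat by (b), and $v=e_k$. Here $v$ is constant and $|We_k|\prec\sqrt s$, so the Lipschitz constant is $\prec\sqrt{s/K}$. Hence, with high probability,
$$B_{\mu k}\prec\sqrt{s/K}. \tag{20}$$

*The effect of the perturbation.* Let $I\subset I_j$ be a segment, and put $\zeta=D_{I\setminus\{\mu\}}Ze_k$. Expanding the inner products of the rows of $Z$ gives
$$\Gamma^I(Z)_{\mu k}=\Gamma^I(Y)_{\mu k}+(GD_IB)_{\mu k}+e_\mu^TBZ^T\zeta+\zeta^TBY^Te_\mu .$$
By (14), the second term is
$$-\frac{(GD_IG)_{\mu\mu}}{|I_j|}W^j_{\mu k}-\frac1{|I_j|}\sum_{\nu\ne\mu}(GD_IG)_{\mu\nu}W^j_{\nu k}.$$
The sum over $\nu\ne\mu$ and the third and fourth terms each have the form $-(K^2/|I_i|)\,u^TW^iv$ for some block $i$, as follows.

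| Term | $u$ | $v$ | Flat vector |
|---|---|---|---|
| sum over $\nu\ne\mu$ | $GD_IGe_\mu/K^2$, with entry $\mu$ set to zero | $e_k$ | $u$, by (b) |
| third | $Ge_\mu/K$ | $Z^T\zeta/K$ | $u$, by (b) |
| fourth | $G\zeta/K^{3/2}$ | $Y^Te_\mu/\sqrt K$ | $v$ |

All these vectors are regular, and all three forms are odd. By (19), the three terms are $\prec\kappa K$, and hence $o(K)$. Applying (c) to the remaining term, we obtain, with high probability,
$$\Gamma^I(Z)_{\mu k}=\Gamma^I(Y)_{\mu k}-\frac{|I|}{|I_j|}\,\chi(A_{\mu k})\,\Gamma^j_{\mu k}+o(K). \tag{21}$$

Sum (21) over the segments that make up $\{1,\dots,t\}$. Apart from $o(K)$, the complete blocks contribute at most $(1-\chi(A_{\mu k}))A_{\mu k}K\le(1-5\varepsilon)K$ in magnitude. An incomplete block contributes at most $2\varepsilon K$, by (c). It follows that, for every $t$,
$$\Big|\sum_I\Gamma^I(Z)_{\mu k}\Big|\le(1-3\varepsilon+o(1))K. \tag{22}$$

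### 3.3 Binary Patterns and Their Retrieval

Let $\hat B$ be $B$ with its entries truncated to $[-\eta/2,\eta/2]$. Given $g$, let $X$ have independent $\pm1$ entries with means $Y+\hat B$. Denote the joint distribution of $(g,X)$ by $Q$.

By (20), with high probability $\hat B=B$, and the means are $Z$. The conditional variance of an entry is at most $3\eta$ unless $|g_{\mu k}|<\eta$. With high probability, then, the conditional variances in each row and each column sum to at most $5\eta K$.

*Stability.* Up to an error of at most $M$, the quantity $\Gamma^I(Z)_{\mu k}$ equals
$$\sum_{\nu\in I\setminus\{\mu\}}\ \sum_{l\ne k}Z_{\mu l}Z_{\nu l}Z_{\nu k},$$
and the same holds for $X$. The three factors range over disjoint sets of entries. Replace $Z$ by $X$ in the first, the second and the third factor in turn. Each change is a linear form in conditionally independent centered variables.

For the second factor, the coefficients are at most 1 and the total variance is at most $5\eta K^2$. The change is $o(K)$ by Bernstein's inequality.

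For the first and third factors, the coefficient vector is the sum of a vector with entries $O(\sqrt K\log K)$ and a vector of norm $\prec\kappa K$. This follows from (b) and (18). For the third factor we also use the fact that, with high probability, the inner product of two distinct rows of $X$ is within $\sqrt K\log K$ of its conditional mean. The first vector contributes $O(\sqrt\eta\,K\log^2K)$ by Bernstein's inequality, and the second contributes $\prec\kappa K$ by Hoeffding's.

Thus (22) also holds for $X$. By (13), with high probability,
$$2\varepsilon K\le x^\mu_k(T_tx^\mu)_k\le2K\qquad\text{for all }k\text{ and all }\mu\le t\le M. \tag{23}$$

*Error correction.* Let $X^0$ be the matrix of the signs of $g$, which has independent uniform entries. Applying (P4) to $X-Z$ and to $Y-X^0$, and using (18), we have with high probability
$$\|X-X^0\|=o(\sqrt K). \tag{24}$$

For a fixed $z\ne0$, the ratio $|X^0z|^2/|z|^2$ is a sum of $M=o(K)$ independent subexponential variables of mean 1. It exceeds $\varepsilon K/8$ with probability at most $e^{-cK}$. By a union bound and (24), there is $\rho_1>0$ such that, with high probability,
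$$z^TT_tz\le|Xz|^2\le\tfrac14\varepsilon K|z|^2 \tag{25}$$
for all $t$ and all $z\in\{0,\pm1\}^K$ with at most $\rho_1K$ nonzero entries.

The usual energy argument, as in [4] and [5], now applies. Let $x$ be a stored pattern or its negative, and let $y=x-2z$ differ from it at $d\le\rho_1K$ neurons. By (23) and (25),
$$7\varepsilon Kd\le x^TT_tx-y^TT_ty=4z^TT_tx-4z^TT_tz\le8Kd .$$
The updates never increase the energy $-y^TT_ty$. Therefore, if a probe has at most $\rho K$ errors, with $\rho=\varepsilon\rho_1/2$, the number of errors never reaches $\lfloor\rho_1K\rfloor$.

As long as $d>0$, we have $z^TT_ty=z^TT_tx-2z^TT_tz>0$, so some erroneous neuron is unstable. The network converges to an equilibrium point [1], which must then be $x$. Omitting the diagonal leaves the energy differences unchanged, adds $td$ to $z^TT_ty$, and lowers the margins in (23) by $t=o(K)$. The conclusion is the same.

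*The matrix determines its patterns.* Next we show that, with high probability, the only sign vectors in the row space of $X$ are the rows and their negatives. For independent rows, this property is due to Odlyzko [15].

Let $\xi$ be a uniform sign vector of length $M$. With high probability, uniformly in $v$,
$$|X^Tv|=(1+o(1))\sqrt K\,|v|,\qquad|X^Tv|_1=K\big(E|v^T\xi|+o(|v|)\big). \tag{26}$$
By (24), it suffices to verify this for $X^0$. The first relation follows from (P4). In the second, for a fixed unit vector $v$, the left side is a sum of $K$ independent subgaussian variables. It deviates from its mean by $\theta K$ with probability at most $2e^{-c\theta^2K}$. Take $\theta=(\log K)^{-1/3}$ and a $\theta$-net of the unit sphere, of size at most $(3/\theta)^M=e^{o(\theta^2K)}$. Both sides are $O(K)$-Lipschitz in $v$, and (26) follows.

Suppose that $y=X^Tv$ is a sign vector. By (26), both $|v|$ and $E|v^T\xi|$ are $1+o(1)$, so $E(|v^T\xi|-1)^2=o(1)$. Since the higher moments of $v^T\xi$ are bounded,
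$$2\Big(|v|^4-\sum_\mu v_\mu^4\Big)=\operatorname{Var}\big((v^T\xi)^2\big)=o(1).$$
Hence $v=\pm e_\mu+w$ for some $\mu$, with $|w|=o(1)$.

The vector $X^Tw=y\mp x^\mu$ has entries in $\{0,\pm2\}$, so $|X^Tw|_1=\frac12|X^Tw|^2\le K|w|^2$. On the other hand, (26) and Khintchine's inequality give $|X^Tw|_1\ge cK|w|$. Therefore $w=0$. By (26) the rows are also linearly independent, so the sign vectors in the range of $T_t$ are exactly $\pm x^1,\dots,\pm x^t$.

Call a synaptic matrix *sound* if every sign vector in its range is an equilibrium point and attracts all probes within distance $\rho K$, both with and without the diagonal. Soundness is a property of the matrix alone. We have shown that
$$Q(T_1,\dots,T_M\text{ are all sound})=1-O(K^{-10}). \tag{27}$$

### 3.4 Selection from the Stream

The perturbation (14) of each pattern depends on all the other patterns, including the later ones. Nevertheless, the patterns can be selected one at a time, because each of them has little influence on the rest.

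*The influence of one pattern.* Fix $t$, and mark by $^\circ$ the quantities computed with row $t$ of $g$ set to zero. Row $t$ of $W^{j\circ}$ and of $B^\circ$ vanishes. Suppose that $g\in\Omega$ and that (20) holds.

Outside row $t$, the entries of $\Gamma^j$ change by at most $\sqrt K\log K$, by (b). Hence $W^j-W^{j\circ}$ is supported on $\mathcal D$. Its entries are at most 1 in row $t$ and are $\prec K^{-1/2}$ elsewhere. By (d), $\|W^j-W^{j\circ}\|_F\prec\sqrt s$.

With $\gamma=Ge_t$, we have
$$GW^j-G^\circ W^{j\circ}=G^\circ(W^j-W^{j\circ})+\gamma e_t^TW^j+e_t\gamma^TW^j .$$
The first two terms have Frobenius norm $\prec K\sqrt s$. When substituted in (14), the third term gives exactly row $t$ of $B$, whose norm is $\prec\sqrt s$ by (20). Therefore, with high probability,
$$\|B-B^\circ\|_F^2\prec s. \tag{28}$$

Let $Q^\circ$ be the joint distribution of $(g,X)$ when the means $Y+\hat B$ are replaced by $Y+\hat B^\circ$. Under $Q^\circ$, the pattern $x^t$ is generated from row $t$ of $g$ alone, and the other patterns from the other rows. So $x^t$ is uniform and independent of the other patterns.

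Let $\ell=dQ/dQ^\circ$, and let $m$ and $m^\circ$ be the two means of an entry. Since $1-(m^\circ)^2\ge\eta/2$,
$$E_Q(\ell\mid g)=\prod_{\text{entries}}\Big(1+\frac{(m-m^\circ)^2}{1-(m^\circ)^2}\Big)\le\exp\big(2\|B-B^\circ\|_F^2/\eta\big).$$
Put $\Lambda=K^a/2$. By (12), (28) and Markov's inequality,
$$Q(\ell>e^{\Lambda/2})=O(K^{-10}).$$

Define
$$q(x\mid T)=Q(x^t=x\mid T_{t-1}=T).$$
The index $t$ need not be specified, since it can be read from the diagonal of $T$. For each $T$, the fraction of patterns $x$ with $2^Kq(x\mid T)>e^\Lambda$ is at most $e^{-\Lambda}$. The event $2^Kq(x^t\mid T_{t-1})>e^\Lambda$ thus has $Q^\circ$-probability at most $e^{-\Lambda}$. Hence
$$Q\big(2^Kq(x^t\mid T_{t-1})>e^\Lambda\big)\le Q(\ell>e^{\Lambda/2})+e^{-\Lambda/2}=O(K^{-10}). \tag{29}$$

*The storage rule.* Call $x$ *admissible* for $T$ if $2^Kq(x\mid T)\le e^\Lambda$ and $T+xx^T$ is sound. As long as fewer than $M$ patterns are stored, let the presented pattern $x$ be accepted with probability
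$$p(T,x)=\begin{cases}e^{-\Lambda}\,2^Kq(x\mid T)&\text{if $x$ is admissible for $T$},\\0&\text{otherwise.}\end{cases} \tag{30}$$
After $M$ acceptances, everything is rejected. The matrix is sound at all times, and every stored pattern lies in its range. The rule is therefore safe, and has the stated error correction capability, for every stream.

It remains to count the presentations. Consider the Markov chain that starts at $T=0$ and moves from $T$ to $T+xx^T$ with probability $q(x\mid T)$. By induction on $t$, the pair $(T_{t-1},x^t)$ has the same distribution in this chain as under $Q$. This is the elementary discrete form of Gyöngy's mimicking construction [16].

Let $\pi(T)$ be the $q(\cdot\mid T)$-probability of an inadmissible pattern. By (27) and (29),
$$\sum_{t=1}^ME\,\pi(T_{t-1})=O(K^{-9}).$$
So, with probability $1-O(K^{-9})$, the chain takes only admissible steps and has $\pi\le1/2$ before each of them.

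On an unending stream, the next pattern stored by (30) has the distribution $q(\cdot\mid T)$ conditioned on admissibility. Each of the paths just described is therefore at least as probable under the rule as under the chain. Along such a path, each presentation is accepted with probability $(1-\pi(T))e^{-\Lambda}\ge e^{-\Lambda}/2$. Given the path, the expected number of presentations needed to store $M$ patterns is at most $2Me^\Lambda=o(L)$. Markov's inequality completes the proof of part (ii).

## 4 Examples

For the orthogonality rule of [8], suppose that $m$ patterns have been stored. An acceptable pattern must lie in a subspace of dimension $K-m$, which contains at most $2^{K-m}$ sign vectors. The probability that more than $m$ patterns are ever stored is therefore at most $L2^{-m}$. The following table compares this bound with the theorem, to leading order.

| Presentations | Orthogonality rule | Best safe rule | Ratio of the best safe rule to $K/(4\log K)$ |
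|---|---|---|---|
| $\exp(K^{1/3})$ | $O(K^{1/3})$ | $3K/(4\log K)$ | 3 |
| $\exp(K^{1/2})$ | $O(K^{1/2})$ | $K/\log K$ | 4 |
| $\exp(K^{9/10})$ | $O(K^{9/10})$ | $5K/\log K$ | 20 |

Part (i) also applies to shorter streams. If $L$ is polynomial in $K$, then with probability tending to one no safe rule stores more than $(1+o(1))K/(2\log K)$ patterns. To store a number of larger order than $K/\log K$ with probability bounded away from zero, a safe rule needs $\exp(K^{1-o(1)})$ presentations. This includes any number linear in $K$.

The requirement of safety at every moment is essential for these limits. If all $2^K$ patterns are stored, $T$ is a multiple of the identity. With the diagonal retained, every pattern is then an equilibrium point, although no error is corrected. A safe rule would have to pass through every intermediate load on the way to such a state.

Finally, suppose that each subnetwork of a nested network applies (30) to its own Hebbian matrix. The input to a shared neuron is the sum of the inputs from its subnetworks. Every network state that restricts to a stored subpattern on each subnetwork is therefore an equilibrium point, for any nesting degree.

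## 5 Conclusion

For $L=\exp(K^a)$ uniformly random presentations, with $0<a<1$ fixed, the safe capacity of a Hebbian network of $K$ neurons is asymptotic to $K/(2\log(K/\log L))$. Discrimination can raise the classical capacity by any constant factor, at a stretched exponential cost in presentations. The synaptic parameters hold all the information needed for an asymptotically optimal decision.

The rule (30) uses conditional probabilities and a soundness test for which no efficient computation is given here. It remains open whether a simple rule attains the same capacity. The exact behavior for polynomial and for fully exponential streams is also open, as is the possible gain when the subnetworks of a nested network are required to be safe only jointly.
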